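# Distributed Estimation and Inference with Optimally Designed Splits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The divide and conquer algorithm splits $n$ observations into $k$ subsamples, fits a model on each, and averages the fits. For nonlinear models, the average generally agrees with the full sample fit to first order only if $k=o(\sqrt n)$. That limit presumes a random split. We determine the limit when the split may be designed, once and without knowledge of the model to be fitted. For data with $p$ continuous variables and M-estimators whose scores have smoothness $\alpha$ in the data, first order agreement is attainable if and only if $k=o(n^{(p+4\alpha)/(2p+4\alpha)})$. The exponent tends to one as $\alpha$ grows. A single categorical variable, such as a binary response, caps it at $3/4$, and for $\alpha>p/2$ an $O(n\log n)$ algorithm attains this cap. When $\alpha>p/4$, one split serves all such estimators simultaneously. The main tool is a partition of random vectors into groups of bounded size whose sums agree to any prescribed polynomial accuracy.

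## 1 Introduction

A large dataset is usually distributed over machines once and then analyzed many times. The simplest way to analyze it is the divide and conquer (DC) algorithm: run a standard fitting routine on each of $k$ subsamples of size $m=n/k$, and average the outputs. This needs one round of communication and no new software. Its weakness is bias, which averaging does not remove.

Battey, Fan, Liu, Lu and Zhu (2015) ask how large $k$ can be before the average $\overline\beta$ departs from the full sample estimator $\widehat\beta$. For a generalized linear model (GLM) of fixed dimension, their Section 4.4 bounds $\|\overline\beta-\widehat\beta\|_2$ by $k/n$, up to a logarithm. This confines $k$ to about $\sqrt n$, whereas their linear model tolerates nearly $n$ subsamples. They use DC to save computation, so the analyst makes the split, and they make it at random. *How many subsamples are allowed if the split is chosen well?*

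We keep equal subsample sizes, unmodified local estimators and plain averaging. The split may depend on the data, but not on the model. With $p$ continuous variables and smoothness $\alpha$, the answer is as follows.

| Split | Smallest worst case order of $\Vert\overline\beta-\widehat\beta\Vert_2$ | Negligible if and only if |
|---|---|---|
| Random | $m^{-1}$ | $k=o(n^{1/2})$ |
| Designed, some variable categorical | $m^{-1-2\alpha/p}+m^{-2}$ | $k=o\big(n^{\frac{p+4\alpha}{2p+4\alpha}\wedge\frac34}\big)$ |
| Designed, all variables continuous | $m^{-1-2\alpha/p}$ | $k=o\big(n^{\frac{p+4\alpha}{2p+4\alpha}}\big)$ |

The first row is known, and we prove the other two, with rates stated for $k\ge\sqrt n$. For logistic regression, the loss falls from $k/n$ to $(k/n)^2$. For infinitely smooth models on continuous data, $k$ can be $n^{1-\epsilon}$ for any $\epsilon>0$. The DC Wald and score tests are valid over the same ranges.

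The $\sqrt n$ limit for random splits goes back to Zhang, Duchi and Wainwright (2013) and Rosenblatt and Nadler (2016). The usual remedies correct the local estimators, as in the first of these papers, or add communication (Huang and Huo, 2019; Jordan, Lee and Yang, 2019). Vakayil and Joseph (2022) propose statistically similar subsamples for DC, but we know of no earlier result on how many subsamples a designed split permits.

Our first construction adapts the cube method of Deville and Tillé (2004) and its local version (Grafström and Tillé, 2013). Like kernel thinning (Dwivedi and Mackey, 2024), it works for arbitrary points, and no method of that generality can guarantee subsample means that agree to better than order $1/m$. Our second construction passes this barrier. It resembles the stratified quadrature of Haber (1969), except that the nodes must be observations, carry equal weights, and each be used exactly once. Very accurate balance is known for a fixed number of large groups (Karmarkar and Karp, 1982; Kallus, 2018; Turner, Meka and Rigollet, 2020). We need it for many groups of bounded size. Working through successively finer scales is an idea of Karmarkar and Karp, and our first lower bound uses the random bump functions of Bakhvalov (1959).

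Section 2 sets up the problem. Section 3 constructs the two splits. Section 4 gives the upper and lower bounds for estimation and the consequences for testing. Section 5 discusses limitations. The main proofs are in Section 6, and two auxiliary lemmas are in the appendix.

## 2 Background and Notation

### 2.1 Generic Notation

An observation is $Z=(X,Y)\in[0,1]^p\times\mathcal Y$, where $\mathcal Y$ is finite. Here $X$ collects the continuous variables and $Y$ the categorical ones, whether they are covariates or responses. Purely continuous data have $|\mathcal Y|=1$.

Fix $\alpha>0$ and let $D=\lceil\alpha\rceil-1$. The Hölder norm $\|f\|_\alpha$ is the maximum, over $y$, of the sup norms of the derivatives of $f(\cdot,y)$ of orders $0,\dots,D$ and the $(\alpha-D)$-Hölder constants of those of order $D$. Its unit ball is $\mathcal F_\alpha$. On a cube of side $h$, each section $f(\cdot,y)$ of an $f\in\mathcal F_\alpha$ is within $Ch^\alpha$ of its Taylor polynomial of degree $D$.

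Constants $c,C,m_0$ depend only on $p$, $\alpha$, $|\mathcal Y|$, the parameter dimension $d$, and a number $\Lambda\ge 12\vee 2|\mathcal Y|$. All of these are fixed. Running times count arithmetic operations.

### 2.2 General M-estimation Framework

Let $\mathcal D=\{Z_1,\dots,Z_n\}$ be i.i.d. from $P$, with empirical measure $P_n$. We write $\mathcal L(P)$ for the class of losses $\ell(z,\beta)$, $\beta\in\mathbb R^d$, that satisfy the following condition. Gradients are taken in $\beta$.

**Condition 2.1.** The loss is convex in $\beta$, and there is a $\beta^*$ with $P\nabla\ell(\cdot,\beta^*)=0$ and $\lambda_{\min}(P\nabla^2\ell(\cdot,\beta^*))\ge1/\Lambda$. On the ball $\|\beta-\beta^*\|_2\le1$, the Hessian $\nabla^2\ell(z,\cdot)$ is $\Lambda$-Lipschitz in operator norm, and every entry of $\nabla\ell(\cdot,\beta)$ and $\nabla^2\ell(\cdot,\beta)$ has Hölder norm at most $\Lambda$.

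Logistic regression on smooth functions of $X$, with nonsingular information, satisfies this for every $\alpha$ once $\Lambda$ is large enough. The model need not be correct. Some of our results also use a density.

**Condition 2.2.** $P$ has a density between $1/\Lambda$ and $\Lambda$ with respect to the product of Lebesgue measure and counting measure.

A *splitting rule* is a possibly randomized map from $\mathcal D$ to a partition $\mathcal D_1,\dots,\mathcal D_k$ into sets of size $m=n/k$. It may not depend on $\ell$. Let $P_j$ be the empirical measure of $\mathcal D_j$, and define
$$
\widehat\beta=\arg\min_\beta P_n\ell(\cdot,\beta),\qquad
\widehat\beta_j=\arg\min_\beta P_j\ell(\cdot,\beta),\qquad
\overline\beta=\frac1k\sum_{j=1}^k\widehat\beta_j .
$$
The DC loss is $\Delta(\ell)=\|\overline\beta-\widehat\beta\|_2$, taken to be infinite if some minimizer does not exist. It is negligible when it is $o_{\mathbb P}(n^{-1/2})$. Lemma A.2 shows that it is controlled by the *imbalance*
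$$
Q(f)=\frac1k\sum_{j=1}^k(P_jf-P_nf)^2
$$
of the entries of the score and the Hessian. Three rates will appear:
$$
\delta_m=m^{-1-2\alpha/p}+\mathbf 1\{|\mathcal Y|\ge2\}\,m^{-2},\qquad
\delta_m^+=m^{-1-2\alpha/p}+m^{-2},\qquad
\eta_n=n^{-2\alpha/p}.
$$
When $\alpha=p/2$, we multiply $\delta_m^+$ by $\log(2m)$ and $\eta_n$ by $\log^2n$.

## 3 Divide and Conquer with Designed Splits

### 3.1 A Halving Rule for Arbitrary Data

Let $\Phi(z)\in\mathbb R^{L_0}$ list the functions $\mathbf 1\{y=y'\}x^a$ with $y'\in\mathcal Y$ and $|a|\le D$. To divide a set of $N=k'm$ observations, $k'\ge2$, give each the weight $w_i=\lfloor k'/2\rfloor/k'$. Call $i$ *undecided* if $0<w_i<1$.

Let $u\ne0$ be supported on undecided indices. A *move along $u$* replaces $w$ by $w+\tau u$, where $\tau$ is an endpoint of the interval $\{\tau:w+\tau u\in[0,1]^N\}$, chosen at random so that $\mathbb E\tau=0$. Every move decides at least one index. The rule has three steps.

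1. For $l=\lceil p^{-1}\log_2N\rceil,\dots,1,0$, visit each dyadic cube of side $2^{-l}$. While it contains more than $L_0$ undecided indices, move along a vector $u$ that is supported on $L_0+1$ of them and satisfies $\sum_iu_i\Phi(Z_i)=0$.
2. While two undecided indices $i,i'$ remain, move along $e_i-e_{i'}$.
3. Divide the sets $\{w_i=1\}$ and $\{w_i=0\}$ in the same way, stopping at sets of size $m$.

All moves preserve the integer $\sum_iw_i=\lfloor k'/2\rfloor m$. Hence Step 2 leaves nothing undecided, and the sizes are exact.

**Lemma 3.1.** *The halving rule takes time $O(n\log n)$. For any data, any $f\in\mathcal F_\alpha$ and any $j$, the variable $P_jf-P_nf$ is, given the data, centered and sub-Gaussian with variance proxy $C\delta_m^+$.*

### 3.2 A Stratified Rule for Data with a Density

The term $m^{-2}$ reflects the effect of misplacing a bounded number of observations. To remove it, we must exploit the fine randomness of the data.

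**Proposition 3.2.** *Fix $L,K,\kappa,A>0$ and $b\in\{2,3\}$. There are a power $R$ of $b$ and a polynomial time algorithm with the following property. Let $W_1,\dots,W_N$ be independent vectors in $[-K,K]^L$, where $R$ divides $N$. Suppose that at least $N/3$ of them have laws dominating $\kappa$ times the uniform law on $[0,1]^L$. Then, with probability at least $1-C'e^{-c'\sqrt N}$, the algorithm partitions them into groups of size $R$ whose sums differ by at most $N^{-A}$ in every coordinate. The constants $R,c',C'$ depend only on $L,K,\kappa,A,b$.*

The group size does not grow with $N$, and no vector is discarded.

Let $\varphi(x)\in\mathbb R^L$ list the monomials of degrees $1,\dots,\lceil\alpha\rceil$. The stratified rule uses two coprime constants $r_2,r_3$, specified in Section 6.1. Put $\bar r=r_2\vee r_3$, and cut $[0,1]^p$ into $G^p$ equal cells, where $G=\lfloor(m/(2\Lambda\bar r))^{1/p}\rfloor$. Order the cells so that consecutive cells are adjacent.

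1. *Stratify.* For each $y$, list the $n_y$ observations with $Y_i=y$ in the order of their cells, breaking ties by index. Cut the first $k\lfloor n_y/k\rfloor$ of them into consecutive *regular strata*, each of size $r_2k$ or $r_3k$. Pool the leftovers from all $y$ into one *residual stratum*. Its size is a multiple of $k$ and at most $(|\mathcal Y|-1)k$.
2. *Group.* In each regular stratum, rescale $X$ so that one of its cells becomes $[0,1]^p$. Use Proposition 3.2 to form $k$ groups of equal size with nearly equal sums of $\varphi$. Divide the residual stratum into $k$ equal groups arbitrarily.
3. *Assign.* In each stratum, send the $k$ groups to the $k$ subsamples by an independent uniform permutation.

If a step fails, the rule returns an arbitrary split.

**Lemma 3.3.** *Assume Condition 2.2 and $m_0\le m\le\sqrt n$. There is an event determined by the data, with probability tending to one uniformly in $P$, on which the stratified rule satisfies:*

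*(i) $\max_j|P_jf-P_nf|\le C(m^{-\alpha/p}+m^{-1})$ for all $f\in\mathcal F_\alpha$;*

*(ii) $\mathbb P\big(Q(f)>C\delta_m\mid\mathcal D\big)\le e^{-k}$ for each $f\in\mathcal F_\alpha$;*

*(iii) $\mathbb P\big(\sup_{f\in\mathcal F_\alpha}Q(f)>C(\delta_m+\eta_n)\mid\mathcal D\big)\le Ce^{-k}\log n$.*

## 4 Accuracy of Distributed Estimation and Testing

### 4.1 The Optimal Number of Subsamples

The bounds in the next two theorems are uniform over $P$ and over $\ell\in\mathcal L(P)$.

**Theorem 4.1.** *For any $P$ and $m\ge\log n$, the halving rule gives $\Delta(\ell)=O_{\mathbb P}(\delta_m^+)$.*

For logistic regression we may take $\alpha>p/2$. Then $\|\overline\beta-\widehat\beta\|_2=O_{\mathbb P}(k^2/n^2)$, and $k=o(n^{3/4})$ subsamples are allowed.

**Theorem 4.2.** *Under Condition 2.2 and for $m_0\le m\le\sqrt n$, the stratified rule gives $\mathbb P(\Delta(\ell)>C\delta_m)\to0$.*

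No rule does better, whatever its running time.

**Theorem 4.3.** *Let $m\le\sqrt n$, with $n$ large, and take any splitting rule. All distributions below satisfy Condition 2.2.*

*(i) For every $P$, there is an $\ell\in\mathcal L(P)$ with $\mathbb P(\Delta(\ell)\ge cm^{-1-2\alpha/p})\ge1/13$.*

*(ii) If $|\mathcal Y|\ge2$ and $m\ge2|\mathcal Y|$, there are $P$ and $\ell\in\mathcal L(P)$, not depending on the rule, with $\mathbb P(\Delta(\ell)\ge cm^{-2})\ge1/3$.*

*(iii) If the rule ignores a coordinate of $X$, or ignores $Y$ when $|\mathcal Y|\ge2$, there are $P$ and $\ell\in\mathcal L(P)$ with $\mathbb P(\Delta(\ell)\ge c/m)\ge1/2$.*

**Corollary 4.4.** *Let $\gamma=(p+4\alpha)/(2p+4\alpha)$. There is a splitting rule for which $\sqrt n\,\Delta(\ell)\to0$ in probability, uniformly under Conditions 2.1 and 2.2, if and only if*
$$
k=o(n^{\gamma})\quad\text{when }|\mathcal Y|=1,\qquad\qquad
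k=o(n^{\gamma\wedge 3/4})\quad\text{when }|\mathcal Y|\ge2 .
$$

**Remark 4.5.** The cap at $3/4$ is arithmetic. The proportion of ones in a subsample is a multiple of $1/m$, and the proportion in the full sample generally is not. Part (ii) therefore holds even for rules that know the loss. Part (iii) shows that balancing the covariates alone leaves the $\sqrt n$ limit in place.

### 4.2 Models Chosen after the Split

In practice, later models are chosen in the light of earlier output, so $\ell$ may depend on the realized split.

**Theorem 4.6.** *In the setting of Theorem 4.2, the stratified rule satisfies*
$$
\sup_{\ell\in\mathcal L(P)}\Delta(\ell)\le C(\delta_m+\eta_n)
$$
*with probability tending to one. For every rule, this supremum is at least $cn^{-2\alpha/p}$ with probability tending to one.*

Thus for $\alpha>p/4$, one split serves all losses at once, with the threshold of Corollary 4.4. For $\alpha\le p/4$ and $k$ in this range, no split does.

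### 4.3 Wald and Score Tests

Suppose that $\ell$ is the negative log-likelihood of a correct regular model, and consider $H_0:\beta_v^*=\beta_v^H$. Let $\widetilde\beta_j$ minimize $P_j\ell$ under $H_0$, and let $\overline\Theta$ be the average of the matrices $[P_j\nabla^2\ell(\cdot,\widehat\beta_j)]^{-1}$. Low dimensional versions of the two statistics of Battey et al. (2015) are
$$
\overline S_{\rm Wald}=\sqrt n\,\overline\Theta_{vv}^{-1/2}(\overline\beta_v-\beta_v^H),\qquad
\overline S_{\rm score}=\sqrt n\,\overline\Theta_{vv}^{1/2}\,\frac1k\sum_{j=1}^kP_j\nabla_v\ell(\cdot,\widetilde\beta_j).
$$

**Corollary 4.7.** *Assume Conditions 2.1 and 2.2 and the scaling of Corollary 4.4. Use the halving rule if $k<\sqrt n$ and the stratified rule otherwise. Under $H_0$, each statistic differs from its full sample counterpart by $o_{\mathbb P}(1)$, and so converges weakly to $N(0,1)$.*

No adjustment is needed for the fact that the split has seen the responses.

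## 5 Discussion

The $\sqrt n$ limit on plain averaging is a consequence of splitting at random. For a designed split, the limit is set by smoothness and by the presence of categorical variables, and Corollary 4.4 locates it without logarithmic slack.

The results assume that the analyst controls the split, that the data are bounded, and that $p$ is fixed. They do not cover the sparse regime $d\gg n$. The halving rule is simple to run for small $p$. The stratified rule takes polynomial time, but its constants are very large, and its purpose is to identify the true limit. The smallest possible group size in Proposition 3.2 remains open.

## 6 Proofs

### 6.1 Proofs for Section 3

**Proof of Lemma 3.1.** Sort the observations once in dyadic order. A division of $N$ observations then visits $O(N)$ cubes and makes at most $N$ moves of bounded cost. The recursion has depth $O(\log k)$, which gives the running time.

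During one division, $\sum_iw_if(Z_i)$ is a martingale. A move at level $l$ leaves the contribution of the Taylor polynomials of $f$ on its cube unchanged, so it changes the sum by at most $C2^{-l\alpha}$.

There are at most $C2^{lp}$ moves at level $l$. At the finest level this holds because $N\le2^{lp}$. At the other levels it holds because at most $L_02^{(l+1)p}$ indices are still undecided. Step 2 makes at most $L_0$ moves, each changing the sum by at most 2. By the Azuma–Hoeffding bound, the total change is sub-Gaussian with variance proxy
$$
C+C\sum_l2^{l(p-2\alpha)}\le CN^2\delta_N^+ .
$$

Both parts have size at least $N/3$. Hence the mean of $f$ over either part, minus its mean over the parent set, is conditionally centered and sub-Gaussian with proxy $C\delta_N^+$. Along the path to $\mathcal D_j$, each size is at most $2/3$ of the previous one. The proxies therefore sum to at most $C\delta_m^+$. ∎

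**Proof of Proposition 3.2.** We may assume that $N$ is large. Write each dominating law as a mixture that has weight $\kappa$ on the uniform law, and let $I$ be the set of indices drawn from the uniform component. Outside an event of exponentially small probability, $|I|\ge\kappa N/6$. Condition on $I$ and on $(W_i)_{i\notin I}$. The algorithm does not use $I$.

Put $M=8\lfloor N^{1/(2L)}/8\rfloor$, $H=M/4$ and $B=\{-H,\dots,H\}^L$. Then $(M/2)^L\le|B|\le M^L\le\sqrt N$. Let $W_i^{(t)}=\lfloor M^tW_i\rfloor\in\mathbb Z^L$. For $i\in I$, the digits $W_i^{(t+1)}-MW_i^{(t)}$, $t\ge0$, are independent and uniform on $\{0,\dots,M-1\}^L$.

We construct partitions $\Pi_0,\Pi_1,\dots$ with three properties:

- $\Pi_t$ depends only on $(W_i^{(t)})_{i\le N}$.
- Its groups have a constant size $R_t$, which is a power of $b$.
- The sums of $W^{(t)}$ over its groups differ by at most a constant $K_t$ in each coordinate.

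Let $\Pi_0$ consist of singletons, with $K_0=2K+1$. Given $\Pi_t$, set $V_g=\sum_{i\in g}W_i^{(t+1)}$ for each group $g$. These vectors differ by at most $(K_t+R_t)M$ in each coordinate.

At least $\kappa N/(6R_t)$ groups meet $I$. Designate one index of $I$ in each of them, and condition on $W^{(t)}$ and on the new digits of all other indices. For these groups the $V_g$ are now independent, and $V_g$ is uniform on a box $c_g+\{0,\dots,M-1\}^L$.

The corners $c_g$ can be covered by a constant number of boxes of the form $c+\{0,\dots,M/2-1\}^L$. One such box contains at least $a_tN$ corners, for a constant $a_t>0$. For each of the corresponding groups, the range of $V_g$ includes
$$
c+\{M/2-1,\dots,M-1\}^L=:v_0+B .
$$
So the number of groups hitting any given point of $v_0+B$ dominates a binomial variable with mean at least $a_tN/M^L\ge a_t\sqrt N$. By the Chernoff and union bounds, with probability at least $1-\sqrt Ne^{-a_t\sqrt N/8}$, every point of $v_0+B$ is hit at least $a_t2^{-L-1}N/|B|$ times.

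The algorithm searches the values $V_g$ for a center $v_0$ with this property, and applies Lemma A.1 to the vectors $V_g-v_0$. These have sup norm at most $4(K_t+R_t)H$. Take the group size $\rho$ in that lemma to be a large enough constant power of $b$. The result merges the groups, $\rho$ at a time, into a partition $\Pi_{t+1}$ with $R_{t+1}=\rho R_t$ and $K_{t+1}=1$. The requirement $N/R_{t+1}\ge|B|$ holds for large $N$.

Stop at $T=\lceil2LA\rceil+1$ and let $R=R_T$. The sums of $W$ over the groups differ by at most $(1+R)M^{-T}\le N^{-A}$. ∎

**Proof of Lemma 3.3.** *The constants.* The vectors $\partial_a\varphi(x)$, for $a\le p$ and $x\in(0,1)^p$, span $\mathbb R^L$, since otherwise a nonconstant polynomial would have zero gradient. For any $s\ge L$, the map $(x_1,\dots,x_s)\mapsto\sum_i\varphi(x_i)$ is therefore a submersion at some interior point. By the implicit function theorem, the image of Lebesgue measure under this map dominates a positive multiple of the uniform law on some cube. The same holds for independent $x_i$ with densities at least $\Lambda^{-2}$ on $[0,1]^p$.

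For $b\in\{2,3\}$, take $s=s_b\ge L$ to be a power of $b$, and map that cube affinely onto $[0,1]^L$. This fixes $\kappa$, and also a bound $K$ valid for all $x_i\in[-1,2]^p$. Let $R$ be given by Proposition 3.2 with $A=\alpha/p$, and set $r_b=s_bR$. Then $r_2$ and $r_3$ are coprime, so every large integer is a nonnegative integer combination of them.

*The groups.* Each pair of a cell and a label has expected count at least $2\bar rk$. With probability at least $1-Cme^{-ck}$, all these counts are at least $\bar rk$. Step 1 is then feasible, and each regular stratum lies within two adjacent cells.

Condition on the cells and labels of all observations, which determine the strata. The $X_i$ remain independent, each with density at least $\Lambda^{-2}$ times the uniform density on its cell. Cut a stratum of size $r_bk$ into $N=Rk$ consecutive tuples of length $s_b$. At most one tuple meets both cells, so one cell contains at least $N/3$ tuples. Rescale that cell to $[0,1]^p$, and apply Proposition 3.2 to the sums of $\varphi$ over the tuples.

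This yields $k$ groups whose sums of $\varphi$ differ by at most $CN^{-\alpha/p}\le Cm^{-\alpha/p}$, because $N\ge k\ge m$. There are at most $m$ strata, so all of them succeed with probability at least $1-Cme^{-c\sqrt k}$. This is the event in the lemma.

*Part (i).* Let $e_{s,g}(f)$ be the sum of $f$ over group $g$ of the regular stratum $s$, minus the average of these $k$ sums. Put $E(f)=\max_{s,g}|e_{s,g}(f)|$. Always $E(f)\le2\bar r\|f\|_\infty$. In the rescaled coordinates of a stratum, any $f\in\mathcal F_\alpha$ equals a constant, plus a linear function of $\varphi$ with bounded coefficients, plus $O(G^{-\alpha})$. Hence
$$
E(f)\le Cm^{-\alpha/p}\qquad\text{for all }f\in\mathcal F_\alpha. \tag{1}
$$
If $\pi_s$ is the permutation of stratum $s$, then
$$
\Big|P_jf-P_nf-\frac1m\sum_se_{s,\pi_s(j)}(f)\Big|\le\frac{2(|\mathcal Y|-1)}m, \tag{2}
$$
where the right side accounts for the residual stratum. Part (i) follows.

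*Part (ii).* Define a seminorm by
$$
q(f)^2=\frac1{km^2}\sum_{j=1}^k\Big(\sum_se_{s,\pi_s(j)}(f)\Big)^2 .
$$
For a unit vector $a\in\mathbb R^k$, the variable $\sum_s\sum_ja_je_{s,\pi_s(j)}(f)$ has mean zero. Reveal each permutation in decreasing order of $|a_j|$. Changing $\pi_s(j)$ amounts to a swap with a later position, so the corresponding martingale increment is at most $4|a_j|E(f)$ in absolute value. The squares of these bounds sum to at most $16mE(f)^2$. Azuma's inequality and a $1/2$-net of the sphere with at most $5^k$ points give, for every bounded $f$ and $t>0$,
$$
\mathbb P\Big(q(f)>CE(f)\sqrt{(1+t/k)/m}\ \Big|\ \mathcal D\Big)\le e^{-t}. \tag{3}
$$
Take $t=k$ and combine this with (1) and (2).

*Part (iii).* Let $\epsilon_i=2^{-i}m^{-\alpha/p}$ for $0\le i\le i_*$, where $i_*\le C\log n$ is the first index with $\epsilon_{i_*}\le n^{-\alpha/p}$. In the sup norm, $\mathcal F_\alpha$ contains an $\epsilon_i$-net of log cardinality at most $C\epsilon_i^{-p/\alpha}$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Let $f_i$ be the point of this net nearest to $f$. Then $E(f_0)\le C\epsilon_0$ by (1), $E(f_i-f_{i-1})\le C\epsilon_i$, and $q(f-f_{i_*})\le2\epsilon_{i_*}$.

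Apply (3) to all possible $f_0$ and $f_i-f_{i-1}$, with $t=k+C\epsilon_i^{-p/\alpha}$ at level $i$. With probability at least $1-(i_*+1)e^{-k}$,
$$
\sup_{f\in\mathcal F_\alpha}q(f)\le C\sum_{i=0}^{i_*}\Big(\epsilon_im^{-1/2}+\epsilon_i^{1-p/(2\alpha)}n^{-1/2}\Big)+2n^{-\alpha/p}.
$$
The first terms sum to at most $Cm^{-1/2-\alpha/p}$. The second terms form a geometric progression. It starts at $m^{1/2-\alpha/p}n^{-1/2}\le m^{-1/2-\alpha/p}$ and ends at order $n^{-\alpha/p}$. Its ratio is one only when $\alpha=p/2$, which costs a factor $\log n$. Together with (2), this proves (iii). ∎

### 6.2 Proofs for Section 4

**Proof of Theorems 4.1 and 4.2.** The class $\mathcal F_\alpha$ is totally bounded in the sup norm, so $\sup_{\mathcal F_\alpha}|P_nf-Pf|\to0$ in probability, uniformly in $P$. The first hypothesis of Lemma A.2 thus holds with probability tending to one. Given the data, the $d+d^2$ functions in the list $\mathcal E$ of that lemma are fixed members of $\Lambda\mathcal F_\alpha$.

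For the halving rule, Lemma 3.1 gives $\mathbb E[Q(f)\mid\mathcal D]\le C\delta_m^+$ for $f\in\mathcal E$. It also gives $\max_j|P_jf-P_nf|=o_{\mathbb P}(1)$, because $\delta_m^+\log n\le m\delta_m^+\to0$. For the stratified rule, use parts (i) and (ii) of Lemma 3.3, with $m_0$ large. In both cases Lemma A.2 completes the proof. ∎

**Proof of Theorem 4.3.** For $f$ with $1\le f\le3$ and $\|f\|_\alpha\le3$, let
$$
\ell_f(z,\beta)=e^{\beta_1}-\beta_1f(z)+\tfrac12\sum_{a\ge2}\beta_a^2 .
$$
For $d=1$ this is the Poisson loss with an intercept and response $f(Z)$. It belongs to $\mathcal L(P)$ because $\Lambda\ge12$. The first coordinate of $\widehat\beta_j$ is $\log P_jf$. Since $(\log x)''\le-1/9$ on $[1,3]$, every partition satisfies
$$
\Delta(\ell_f)\ge Q(f)/18. \tag{4}
$$

*(i)* Fix a smooth $\psi$ with values in $[0,1]$, supported in $(0,1)^p$ and equal to one on $[1/4,3/4]^p$. For a grid of $G^p$ cells indexed by $u\in\{0,\dots,G-1\}^p$, put $\psi_u(x)=c_1G^{-\alpha}\psi(Gx-u)$. If $c_1$ is small, then $f_\xi=2+\sum_u\xi_u\psi_u$ is admissible in (4) whenever all $|\xi_u|\le1$.

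Take $G=\lceil(2m)^{1/p}\rceil$. By the Chernoff bound, with probability tending to one, $P_n\psi_u\ge cG^{-\alpha-p}$ for all $u$. Let the $\xi_u$ be uniform random signs, independent of each other, the data and the split. Each subsample misses at least half of the cells, so
$$
\mathbb E_\xi Q(f_\xi)=\frac1k\sum_j\sum_u(P_j\psi_u-P_n\psi_u)^2\ge cG^{-p-2\alpha}\ge c'm^{-1-2\alpha/p}.
$$
The fourth moment of a weighted sum of signs is at most three times its squared variance. Minkowski's inequality then gives $\mathbb E_\xi Q^2\le3(\mathbb E_\xi Q)^2$. By the Paley–Zygmund inequality, $Q\ge\frac12\mathbb E_\xi Q$ with probability at least $1/12$ over $\xi$. Averaging over the data and the split shows that some fixed $\xi$ works.

*(ii)* Choose $\pi$ within $1/(2m)$ of $1/|\mathcal Y|$, with $m\pi\in\mathbb Z+\frac12$. Give one label $y_1$ probability $\pi$ and the other labels equal probabilities. Let $X$ be uniform and independent of $Y$, and take $f=1+\mathbf 1\{y=y_1\}$.

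By the Berry–Esseen theorem, $\sqrt n|P_nf-Pf|\le1/4$ with probability at least $1/3$. Since $m\le\sqrt n$, the number $mP_nf$ is then at distance at least $1/4$ from the integers. Every $mP_jf$ is an integer, so $Q(f)\ge1/(16m^2)$.

*(iii)* Let $P$ be uniform, and let $f$ be $1+x_a$ or $1+\mathbf 1\{y=y_1\}$, according to which variable is ignored. The split is independent of the values $f(Z_i)$, so the $P_jf$ are independent means of $m$ bounded i.i.d. variables. Chebyshev's inequality gives
$$
Q(f)=\frac1k\sum_j(P_jf-Pf)^2-(P_nf-Pf)^2=\frac{\operatorname{Var}_P(f)+o_{\mathbb P}(1)}m .\qquad∎
$$

**Proof of Corollary 4.4.** The stated scaling is equivalent to $\sqrt n\,\delta_m\to0$. For sufficiency, use Theorem 4.2 when $k\ge\sqrt n$. When $k<\sqrt n$, use Theorem 4.1 and $\delta_m^+=o(1/m)$. If the scaling fails, then along a subsequence $k\ge\sqrt n$ and $\sqrt n\,\delta_m$ is bounded below. Parts (i) and (ii) of Theorem 4.3 then apply, with (i) sufficing when $m<2|\mathcal Y|$. ∎

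**Proof of Theorem 4.6.** By the uniform law of large numbers above and Lemma 3.3(i), the hypotheses of Lemma A.2 hold for all $\ell\in\mathcal L(P)$ at once, with probability tending to one. Hence $\sup_\ell\Delta(\ell)\le C\sup_{\mathcal F_\alpha}Q$, and Lemma 3.3(iii) gives the upper bound.

For the lower bound, use the functions $f_\xi$ with $G=\lceil n^{1/p}\rceil$. Call an observation *isolated* if it is alone in its cell and lies where that cell's bump is maximal. Each observation is isolated with probability at least $c$. Changing one observation changes the number of isolated ones by at most two. By the bounded differences inequality, at least $cn/2$ are isolated with probability tending to one.

Let $t_j$ be the proportion of isolated observations in $\mathcal D_j$. Choose signs $\sigma_j$ greedily so that $|\sum_j\sigma_jt_j|\le1$. Set $\xi_u=\sigma_j$ if cell $u$ holds an isolated member of $\mathcal D_j$, and $\xi_u=0$ otherwise. Then
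$$
Q(f_\xi)\ge c_1^2G^{-2\alpha}\Big(\frac1k\sum_jt_j^2-\frac1{k^2}\Big)\ge c'n^{-2\alpha/p},
$$
and (4) applies. ∎

**Proof of Corollary 4.7.** The proofs above show that the local estimators and their Hessians are consistent, uniformly in $j$. So $\overline\Theta$ is consistent, and the claim for the Wald statistic follows from $\Delta(\ell)=o_{\mathbb P}(n^{-1/2})$.

Under $H_0$, the restricted loss also satisfies Condition 2.1. Let $\widetilde\beta$ be its full sample minimizer, $h_j=\widetilde\beta_j-\widetilde\beta$, and $\widetilde E_j=(P_j-P_n)\nabla^2\ell(\cdot,\widetilde\beta)$. A Taylor expansion gives
$$
\Big|\frac1k\sum_jP_j\nabla_v\ell(\cdot,\widetilde\beta_j)-P_n\nabla_v\ell(\cdot,\widetilde\beta)\Big|
\le C\Big\|\frac1k\sum_jh_j\Big\|_2+\frac Ck\sum_j\big(\|\widetilde E_j\|^2+\|h_j\|_2^2\big).
$$
By Lemma A.2 for the restricted loss, the right side is at most $C\sum_fQ(f)$, where $f$ ranges over the entries of the score and the Hessian at $\widetilde\beta$. This is $o_{\mathbb P}(n^{-1/2})$ by Lemma 3.1 or Lemma 3.3. ∎

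## Appendix A: Auxiliary Lemmas

We use the Steinitz lemma in the form due to Grinberg and Sevast'yanov (1980). For any norm on $\mathbb R^L$, vectors of norm at most one that sum to zero can be ordered so that every partial sum has norm at most $L$. Their proof finds the ordering in polynomial time.

**Lemma A.1.** *Given $L$, $K$ and $\theta\in(0,1]$, there is a $\rho_0$ with the following property. Let $\rho\ge\rho_0$, let $H\ge2$ be even, let $B=\{-H,\dots,H\}^L$, and let $k\ge|B|$. Consider $\rho k$ integer vectors of sup norm at most $KH$, among which every point of $B$ occurs at least $\theta\rho k/|B|$ times. They can be partitioned, in polynomial time, into $k$ groups of size $\rho$ whose sums differ by at most one in each coordinate.*

**Proof.** We cut most of the vectors into roughly balanced runs, and then pass each run's excess to the next using pairs of opposite vectors. Let $q\ge4LK+1$ be an even integer, and put $u=2^{L+3}q^2$ and $\rho_0=4u/\theta$.

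*The reserve.* Set aside $uk$ pairs $(g,-g)$, with each $g\in B$ the first member of $\lfloor uk/|B|\rfloor$ or $\lceil uk/|B|\rceil$ pairs. This uses each point of $B$ at most $4uk/|B|$ times, so it is possible.

*The runs.* The other $(\rho-2u)k$ vectors have some total $k\nu$. Center them, order them by the Steinitz lemma, and cut the sequence into $k$ runs of equal length. Let $T_j$ be the uncentered sum of the first $j$ runs, and put $S_j=T_j-\lfloor j\nu\rfloor$. Then $S_0=S_k=0$ and
$$
\|S_j\|_\infty\le2LKH+1\le qH/2 .
$$
Hence $S_j=\sum_{i=1}^qa_{j,i}$ for some $a_{j,i}\in B':=\{-H/2,\dots,H/2\}^L$.

*The transfers.* For any $w_j\in B'$, the vectors $g_{j,i}=a_{j,i}+(-1)^iw_j$ lie in $B$ and still sum to $S_j$. Choose $w_1,\dots,w_k$ in turn. Call a point of $B$ *crowded* if it has already appeared at least $uk/(4|B|)$ times among the $g_{j,i}$.

At most $4q|B|/u$ points are crowded. They exclude at most $4q^2|B|/u=2^{-L-1}|B|<|B'|$ values of $w_j$. So $w_j$ can be chosen with none of the $g_{j,i}$ crowded. In the end, each point has appeared at most $uk/(4|B|)+q\le\lfloor uk/|B|\rfloor$ times. The reserve therefore contains a separate pair $(g_{j,i},-g_{j,i})$ for every $(j,i)$.

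*The groups.* Give $-g_{j,i}$ to run $j$ and $g_{j,i}$ to run $j+1$, cyclically. Give each run $u-q$ of the unused pairs. Every group now has $\rho-2u+2q+2(u-q)=\rho$ members, and group $j$ has sum
$$
T_j-T_{j-1}-S_j+S_{j-1}=\lfloor j\nu\rfloor-\lfloor(j-1)\nu\rfloor\in\lfloor\nu\rfloor+\{0,1\}^L .\qquad∎
$$

**Lemma A.2.** *There is a $c_0>0$ such that the following holds for every $\ell\in\mathcal L(P)$ and every partition. Suppose that $|P_nf-Pf|\le c_0$ for all entries $f$ of $\nabla\ell(\cdot,\beta^*)$ and $\nabla^2\ell(\cdot,\beta^*)$. Then $\widehat\beta$ exists, is unique, and lies within $1/2$ of $\beta^*$.*

*Let $\mathcal E$ list the entries of $\nabla\ell(\cdot,\widehat\beta)$ and $\nabla^2\ell(\cdot,\widehat\beta)$. Suppose also that $\max_j|P_jf-P_nf|\le c_0$ for all $f\in\mathcal E$. Then every $\widehat\beta_j$ exists and is unique, and*
$$
\|\widehat\beta_j-\widehat\beta\|_2\le C\|(P_j-P_n)\nabla\ell(\cdot,\widehat\beta)\|_2,\qquad
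\Delta(\ell)\le C\sum_{f\in\mathcal E}Q(f).
$$

**Proof.** Let $F$ be convex with $\nabla^2F(b)\succeq\lambda I$, and let its Hessian be $\Lambda$-Lipschitz on the ball of radius $\lambda/(2\Lambda)$ about $b$. On that ball $F$ is $\lambda/2$-strongly convex. If $\|\nabla F(b)\|_2<\lambda^2/(8\Lambda)$, then $F>F(b)$ on the boundary. So $F$ has a unique minimizer $b'$, which lies inside the ball and satisfies $\|b'-b\|_2\le2\|\nabla F(b)\|_2/\lambda$.

Apply this to $P_n\ell$ at $\beta^*$, with $\lambda=1/(2\Lambda)$. This gives the first claim, and shows that $\widehat J=P_n\nabla^2\ell(\cdot,\widehat\beta)\succeq I/(4\Lambda)$. Then apply it to $P_j\ell$ at $\widehat\beta$, with $\lambda=1/(8\Lambda)$. Writing $g_j=P_j\nabla\ell(\cdot,\widehat\beta)=(P_j-P_n)\nabla\ell(\cdot,\widehat\beta)$, we obtain $\|\widehat\beta_j-\widehat\beta\|_2\le C\|g_j\|_2$.

Let $E_j=(P_j-P_n)\nabla^2\ell(\cdot,\widehat\beta)$. Expanding the local score equation gives
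$$
\big\|g_j+\widehat J(\widehat\beta_j-\widehat\beta)\big\|_2
\le\|E_j\|\,\|\widehat\beta_j-\widehat\beta\|_2+\tfrac\Lambda2\|\widehat\beta_j-\widehat\beta\|_2^2
\le C\big(\|g_j\|_2^2+\|E_j\|_F^2\big).
$$
Average the vectors on the left over $j$. Since $\sum_jg_j=0$, we get $\|\widehat J(\overline\beta-\widehat\beta)\|_2\le C\sum_{f\in\mathcal E}Q(f)$, and the lower bound on $\widehat J$ finishes the proof. ∎
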